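\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\calV}{\mathcal V}
\newcommand{\calS}{\mathcal S}
\newcommand{\hs}[1]{\lVert #1\rVert_{\mathrm{HS}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{\lvert #1\rangle}

\title{Observable-Level Symmetry Discovery:\\
Elementary Proofs of the Stabilizer and Recovery Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
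A finite family of observables detects only some of the transformations that
move a quantum state. Chen proved that, when the observables span an invariant
space, the undetected transformations are the stabilizer of the projection of
the state onto that space. Chen also showed that the undetected members of a
finite dictionary can be found at an optimal inverse-gap measurement cost. We
give short, self-contained proofs of both theorems. The stabilizer theorem is
read off from one identity between two orbits. The measurement bound follows
from a count of repeated indices, and its optimality from one application of
the Cauchy--Schwarz inequality. No exponential moment or entropy inequality is
used. The argument also removes the number of observables from the sample
bound, and it needs the snapshots to be bounded only in mean square over the
observables.
\end{abstract}

\section{Introduction}

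Before a symmetry is built into a quantum learning model, it should be checked
against data. Such data usually consist of estimated expectation values of a
few probe observables. A transformation that changes none of these values is
called invisible. One then needs to know whether the invisible transformations
form a group, and how many copies of the state it takes to recognize them.

Chen \cite{Chen} answered both questions. The central theorem of that paper
\cite[Theorem~3.2]{Chen} describes the invisible transformations as a
stabilizer, provided the span of the probes is invariant. Its statistical
companion \cite[Theorem~3.3]{Chen} finds the invisible members of a dictionary
$\calS_0$ from $O(R^2\gamma^{-1}\log(2m|\calS_0|/\delta))$ snapshots and shows
that the factor $\gamma^{-1}\log(1/\delta)$ cannot be avoided. In this bound
there are $m$ probes, the snapshots have size at most $R$, visible candidates
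have squared discrepancy at least $\gamma$, and $\delta$ is the failure
probability. We reprove both theorems in full.

The proofs treat the list of probe expectations as a single vector. For the
structural theorem, we observe that a state and its projection give the same
vector at every point of their orbits. The group, its Lie algebra and the
distance formula all follow from this observation. The original proof is itself
only a paragraph, so here the saving is modest: we use the same linear algebra
and omit several intermediate steps.

The saving is larger for the statistical theorem. Its original upper bound
combines a sample-variance identity, Hoeffding's inequality and a union bound
over the probes. We expand one power of the norm of the error vector and count
the terms with nonzero mean. Its original lower bound reduces to classical
samples and then uses additivity of relative entropy, a chi-square comparison
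and the log-sum inequality. We compute the inner product of two unit vectors.
Markov's inequality and Cauchy--Schwarz are the only substantial tools left,
and the factor $m$ disappears from the logarithm.

\subsection*{Related work}

The two theorems, the estimator and the commuting pair of hard states are due
to Chen \cite{Chen}, whose proofs are the only earlier ones we know. We keep
Chen's plan of comparing the estimator with a squared empirical mean.
Concentration in norm, obtained from bounded differences, appears in that paper
for other tests \cite[Proposition~3.11 and Theorem~4.2]{Chen}. The first of
these also treats all cyclic shifts at once through an isometry, an idea that
we reuse in Corollary~\ref{cor:uniform}.

Reducing a state to a distinguished space of observables, by restriction or by
orthogonal projection, is the starting point of generalized entanglement
\cite{BKOSV,BOSV}. Classical shadows come from Huang, Kueng and Preskill
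\cite{HKP}, and $U$-statistics from Hoeffding \cite{Hoeffding}.

The elementary devices used below are classical. Lemma~\ref{lem:count} is the
usual moment count for scalar sums \cite[Section~2.1]{Tao}, applied to inner
products. Sharper dimension-free tail bounds are due to Pinelis \cite{Pinelis};
see also Hayes \cite{Hayes}. The overlap inequality in the lower bound is
Helstrom's bound for two pure states \cite{Helstrom}, and Cheng et
al.~\cite{Cheng} develop its consequences for sample complexity. We prove what
we need of each. Our contribution is to use them to simplify and strengthen the
results of \cite{Chen}.

\section{Setting and the probe map}

A finite or compact group $G$ acts on a finite-dimensional Hilbert space
through a continuous unitary representation $g\mapsto U_g$. We write
$g\cdot A=U_gAU_g^\dagger$. Hermitian operators carry the Hilbert--Schmidt
inner product $\Tr(AB)$, the Euclidean norm of a vector is $|\cdot|$,
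logarithms are natural, and $0<\delta<1$.

Fix a density operator $\rho$ and Hermitian probes $O_1,\dots,O_m$ with real
span $\calV$. The \emph{probe map} sends a Hermitian operator $A$ to
\begin{equation}
TA:=m^{-1/2}\bigl(\Tr(O_1A),\dots,\Tr(O_mA)\bigr)\in\R^m.
\end{equation}
Its kernel is $\calV^\perp$ by definition.

When $G$ is a Lie group, its represented algebra $\mathfrak g$ consists of the
Hermitian $L$ such that $e^{-itL}=U_{g(t)}$ for some one-parameter subgroup
$g(t)$ of $G$. The represented algebra of a closed subgroup is obtained by
requiring $g(t)$ to lie in that subgroup.

\section{Observable-level discovery from finitely many measurements}

\subsection{Discrepancy and the projected state}

\begin{definition}[Discrepancy and invisibility {\cite{Chen}}]
The discrepancy of $g\in G$ is
\begin{equation}
D(g):=|T(\rho-g\cdot\rho)|^2
=\frac1m\sum_{j=1}^m\Bigl(\Tr\bigl[(O_j-U_g^\dagger O_jU_g)\rho\bigr]\Bigr)^2.
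\end{equation}
We call $g$ \emph{invisible} if $D(g)=0$. We call $L\in\mathfrak g$
\emph{infinitesimally invisible} if $T(e^{-itL}\rho e^{itL})$ has zero
derivative at $t=0$.
\end{definition}

\begin{theorem}[The invisible group {\cite[Theorem~3.2]{Chen}}]
\label{thm:stabilizer}
Suppose that $g\cdot\calV=\calV$ for all $g\in G$, and let $\sigma$ be the
orthogonal projection of $\rho$ onto $\calV$.
\begin{enumerate}
\item[(a)] The invisible elements form the closed subgroup
$H=\{g\in G:g\cdot\sigma=\sigma\}$. In particular, any group generated by
invisible elements is invisible.
\item[(b)] If $G$ is a Lie group, the infinitesimally invisible directions form
the represented algebra of $H$, which is $\{L\in\mathfrak g:[L,\sigma]=0\}$.
\item[(c)] If the probes are pairwise orthogonal and $\hs{O_j}^2=c$ for all
$j$, then
\begin{equation}
D(g)=\frac cm\hs{\sigma-g\cdot\sigma}^2,
\qquad
\sqrt{D(g_1\cdots g_\ell)}\le\sum_{j=1}^{\ell}\sqrt{D(g_j)}.
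\label{eq:word}
\end{equation}
A word of length $\ell$ in generators of discrepancy at most $\tau$ and their
inverses then has discrepancy at most $\ell^2\tau$.
\end{enumerate}
\end{theorem}

\begin{proof}
Every $U_g^\dagger O_jU_g$ lies in $\calV$ and is therefore orthogonal to
$\rho-\sigma$. This says that
\begin{equation}
T(g\cdot\rho)=T(g\cdot\sigma)\qquad\text{for all }g\in G.
\label{eq:orbit}
\end{equation}
The orbit of $\sigma$ lies in $\calV$, hence so do its chords and tangent
vectors, and $T$ is injective on $\calV$.

(a) By \eqref{eq:orbit}, $g$ is invisible exactly when the chord
$\sigma-g\cdot\sigma$ is zero. The stabilizer $H$ is closed by continuity.

(b) By \eqref{eq:orbit}, $L$ is infinitesimally invisible exactly when the
tangent vector $-i[L,\sigma]$ is zero, that is, when every $e^{-itL}$ commutes
with $\sigma$.

(c) Parseval gives $|TA|^2=(c/m)\hs A^2$ on $\calV$, so \eqref{eq:orbit} yields
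the formula for $D$. The norm in it equals $\hs{[\sigma,U_g]}$, which is
unchanged by inverting $g$ and is subadditive because
$[\sigma,UV]=[\sigma,U]V+U[\sigma,V]$.
\end{proof}

The proof in \cite{Chen} first shows that $\calV^\perp$ is invariant, deduces
that the projector commutes with the action, and later checks bracket closure
by the Jacobi identity. Equation~\eqref{eq:orbit} replaces the first two steps.
The third is unnecessary once the directions are identified with the algebra of
$H$.

The $\ell^2\tau$ bound does need the hypothesis of (c). Write $X,Y,Z$ for the
Pauli matrices. Take the probes $Z$ and $X/3$, the state $(I+Z)/2$, and the
group generated by the Bloch rotation $g$ through $\pi/3$ about the $y$ axis.
The span is invariant, but $D(g)=1/6$ and $D(g^3)=2>9D(g)$.

\subsection{Shadow estimator and dictionary recovery}

The next theorem makes no invariance assumption on $\calV$. Fix a nonempty
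finite dictionary $\calS_0\subseteq G$. Let
$\widehat\rho_1,\dots,\widehat\rho_M$ be independent Hermitian snapshots, and
put
\[
x_\ell(g):=T(\widehat\rho_\ell-g\cdot\widehat\rho_\ell),
\qquad
\mu(g):=T(\rho-g\cdot\rho).
\]
Thus $D(g)=|\mu(g)|^2$. We assume, for all $\ell$ and all $g\in\calS_0$, that
\begin{equation}
\E x_\ell(g)=\mu(g),
\qquad
|x_\ell(g)|\le R\quad\text{almost surely}.
\label{eq:model}
\end{equation}
The model of \cite{Chen} bounds each of the $m$ numbers
$|\Tr[(O_j-U_g^\dagger O_jU_g)\widehat\rho_\ell]|$ by $R$. This implies the
bound in \eqref{eq:model}, which concerns only their root mean square. In
vector notation, the unbiased estimator of \cite{Chen} is
\begin{equation}
\widehat D(g):=\frac1{M(M-1)}\sum_{\ell\ne r}\ip{x_\ell(g)}{x_r(g)}.
\end{equation}

\begin{lemma}[Counting repeated indices]
\label{lem:count}
Let $\xi_1,\dots,\xi_M$ be independent mean-zero random vectors in $\R^m$ with
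$|\xi_\ell|\le b$. For every integer $k\ge1$, their average has norm at most
$eb\sqrt{k/M}$ with probability at least $1-e^{-k}$.
\end{lemma}

\begin{proof}
The claim is trivial if $k>M$ or $b=0$. Otherwise expand
\[
|\xi_1+\dots+\xi_M|^{2k}
=\sum_{\ell_1,\dots,\ell_{2k}}
\ip{\xi_{\ell_1}}{\xi_{\ell_2}}\cdots\ip{\xi_{\ell_{2k-1}}}{\xi_{\ell_{2k}}}.
\]
A term in which some index occurs exactly once has mean zero. Every other term
draws its indices from a set of size $k$, so there are at most
$\binom Mk k^{2k}\le(eMk)^k$ of them. Each is at most $b^{2k}$. Markov's
inequality at the level $(e^2b^2Mk)^k$ gives the claim.
\end{proof}

\begin{theorem}[Dictionary recovery; cf.\ {\cite[Theorem~3.3]{Chen}}]
\label{thm:recovery}
\leavevmode
\begin{enumerate}
\item[(a)] Assume \eqref{eq:model}, and suppose that each $g\in\calS_0$ has
either $D(g)=0$ or $D(g)\ge\gamma>0$. If
\begin{equation}
M\ge\max\left\{2,\ 500\,\frac{R^2}{\gamma}
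\left\lceil\log\frac{|\calS_0|}{\delta}\right\rceil\right\},
\label{eq:sample}
\end{equation}
then, with probability at least $1-\delta$, the test $\widehat D(g)\le\gamma/2$
accepts exactly the invisible members of $\calS_0$.
\item[(b)] Let $0<\gamma\le1$, $0<\delta<1/4$ and $a=\sqrt\gamma/2$. For one
qubit with the single probe $Z$ and the single candidate $U_g=X$, the commuting
states $I/2$ and $(I+aZ)/2$ have discrepancies $0$ and $\gamma$. Any joint
measurement of $M$ copies that distinguishes them with both error probabilities
at most $\delta$ has
\begin{equation}
M\ge\frac{10}{\gamma}\log\frac1{4\delta(1-\delta)}
\ge\frac2\gamma\log\frac1\delta.
\label{eq:lower}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part (a).}
Let $k=\lceil\log(|\calS_0|/\delta)\rceil$. Fix $g\in\calS_0$, drop it from the
notation, and let $\bar x$ be the average of the $x_\ell$. Apply
Lemma~\ref{lem:count} to $x_\ell-\mu$ with $b=2R$. Since $64e^2<500$, except
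with probability $\delta/|\calS_0|$ we have
\begin{equation}
|\bar x-\mu|\le2eR\sqrt{k/M}\le\sqrt\gamma/4.
\label{eq:event}
\end{equation}
Then $|\bar x|^2\le\gamma/16$ if $D=0$, and $|\bar x|^2\ge9\gamma/16$ if
$D\ge\gamma$. Now $|\bar x|^2$ averages $\ip{x_\ell}{x_r}\in[-R^2,R^2]$ over all
pairs, while $\widehat D$ omits the fraction $1/M$ of pairs on the diagonal.
The two averages differ by at most $2R^2/M<\gamma/16$, so the test is correct
on $g$. Sum the failure probabilities over $\calS_0$.

\emph{Part (b).}
Here $D(g)=4(\Tr Z\rho)^2$, which gives the stated discrepancies. Since
$a\le1/2$, we can write $a=2t/(1+t^2)$ with $0<t<1/2$, and then
$t^2=\gamma(1+t^2)^2/16\le\gamma/10$. With
$\ket\pm=(\ket0\pm\ket1)/\sqrt2$, put
\[
u=\ket{+}^{\otimes M},\qquad
v=\left(\frac{\ket{+}+t\ket{-}}{\sqrt{1+t^2}}\right)^{\otimes M},\qquad
s=\ip uv=(1+t^2)^{-M/2}.
\]
Dephasing every qubit in the $Z$ basis turns $u$ and $v$ into $M$ copies of
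$I/2$ and of $(I+aZ)/2$. A test for those states therefore gives a test for
$u$ and $v$ with the same errors. Let $0\le E\le I$ be its effect for the
answer $u$. The operator $W=2E-I$ is a Hermitian contraction, so
Cauchy--Schwarz gives
\[
2(1-2\delta)\le\ip u{Wu}-\ip v{Wv}
=\operatorname{Re}\ip{u-v}{W(u+v)}
\le|u-v|\,|u+v|=2\sqrt{1-s^2}.
\]
Hence $4\delta(1-\delta)\ge s^2\ge e^{-M\gamma/10}$, which is the first
inequality in \eqref{eq:lower}. The second says that
$4\delta^{4/5}(1-\delta)\le1$. This function increases on $(0,1/4]$ and equals
$(243/256)^{1/5}$ at $1/4$.
\end{proof}

Since $\lceil\log(|\calS_0|/\delta)\rceil\le\frac32\log(2m|\calS_0|/\delta)$,
part (a) gives the sample bound of \cite[Theorem~3.3]{Chen}, with $750$ as its
unspecified universal constant. We have not optimized this number, and
Hoeffding's inequality gives a smaller one at the price of the factor $m$. Part
(b) is the necessity claim of that theorem over its whole parameter range. It
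holds at a fixed snapshot scale, because measuring $Z$ on each copy satisfies
\eqref{eq:model} with $R=2$.

When both theorems apply, one error vector controls every candidate, and the
size of the dictionary drops out as well.

\begin{corollary}[Testing the whole group]
\label{cor:uniform}
Assume the hypotheses of Theorem~\ref{thm:stabilizer}(c). Suppose that the
independent snapshots satisfy $\E T\widehat\rho_\ell=T\rho$ and
$|T\widehat\rho_\ell|\le B$ almost surely. Let $\gamma>0$ and
$M\ge\max\{2,\,2000B^2\gamma^{-1}\lceil\log(1/\delta)\rceil\}$. With
probability at least $1-\delta$, the test $\widehat D(g)\le\gamma/2$ accepts
every $g\in H$ and rejects every $g\in G$ with $D(g)\ge\gamma$.
\end{corollary}

\begin{proof}
Identity \eqref{eq:orbit} holds for any Hermitian $A$ and its projection $A'$
onto $\calV$. Therefore $|T(g\cdot A)|=\sqrt{c/m}\,\hs{A'}=|TA|$. Writing
$\bar\rho$ for the average snapshot, we obtain for all $g\in G$
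\[
|x_\ell(g)|\le2B=:R,
\qquad
|\bar x(g)-\mu(g)|\le2|T(\bar\rho-\rho)|.
\]
Apply Lemma~\ref{lem:count} once, to $T(\widehat\rho_\ell-\rho)$ with $b=R$ and
$k=\lceil\log(1/\delta)\rceil$. This gives \eqref{eq:event} for all $g$ on a
single event of probability at least $1-\delta$. The comparison following
\eqref{eq:event} is deterministic and applies unchanged.
\end{proof}

\section{Worked example: Pauli probes of fixed weight}

On $n$ qubits, take as probes all $m=3^w\binom nw$ Pauli strings of weight $w$.
They are orthogonal and have equal norms. Their span is preserved by the group
$G$ generated by single-qubit unitaries and permutations of the qubits.

A Pauli shadow \cite{HKP} measures an independent, uniformly random
$P_i\in\{X,Y,Z\}$ on each qubit. From the outcomes $s_i=\pm1$ it forms the
unbiased snapshot $\widehat\rho=\bigotimes_i(I+3s_iP_i)/2$. The trace
$\Tr(O_j\widehat\rho)$ equals $\pm3^w$ for the $\binom nw$ probes that agree
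with the chosen $P_i$ on their support, and it is zero for the rest. Hence
$|T\widehat\rho|^2=3^w$. By Corollary~\ref{cor:uniform},
\[
M\ge\max\left\{2,\ 2000\,\frac{3^w}{\gamma}
\left\lceil\log\frac1\delta\right\rceil\right\}
\]
snapshots separate $D(g)=0$ from $D(g)\ge\gamma$ simultaneously on all of $G$.
For comparison, inserting the coordinatewise bound $R=2\cdot3^w$ into
\cite[Theorem~3.3]{Chen} gives order $9^w\gamma^{-1}\log(2m|\calS_0|/\delta)$
for a finite dictionary in $G$ that maps Pauli strings to Pauli strings. In
both bounds $\gamma$ refers to an average over the probes and may depend
on $n$.

\section{Conclusion}

Chen's stabilizer and recovery theorems are both statements about the vector of
probe expectations. An invariant span lets the projected state stand in for the
true state along the whole orbit, and this identifies the invisible group. A
count of repeated indices controls the sampling error of the vector in any
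dimension. The overlap of two product vectors shows that the resulting
dependence on the gap and the confidence level is optimal. The task-level and
Fisher-geometric results of \cite{Chen} are separate statements and have not
been treated here.

\end{document}
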